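# Carrier-vehicle Systems with Many Drones and a Fixed Carrier Route: An Approximation Scheme for Packed Routes and a Tight Factor of Two in General

Claude

*Autonomous unpublished manuscript*

**Abstract:** A truck follows a given route and carries $k$ identical drones of unit payload and unlimited range. Drones leave and rejoin the truck at given stops, where the truck may wait. Flight times form a metric in which a drone is never slower than the truck. The goal is to serve all customers and finish the route as early as possible. For one drone and a route that is a line in the metric, Othman, Shurbevski, Karuno and Nagamochi gave a 2-approximation. We first consider $\kappa$-packed routes, which may bend, cross themselves and close up, but may not linger in any region. For fixed $\kappa$ and $\varepsilon$ we compute a $(1+\varepsilon)$-approximation in time $(k\log N)^{O(\log\log N)}$ times a polynomial, where $N$ is the number of stops and customers. This is polynomial for $k\le N^{O(1/\log\log N)}$. Polynomial time suffices for every $k$ if $(1+\varepsilon)k$ drones may be used. For arbitrary routes, with $k$ part of the input, we give a polynomial-time $(2+\varepsilon)$-approximation. We also show that ratio $2-\varepsilon$ is NP-hard, already for $k=1$.

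**Keywords:** vehicle routing, drone scheduling, approximation scheme, hardness of approximation, treewidth

## 1. Introduction

A delivery truck can act as a moving base for drones. Often its route is settled in advance, and it remains to decide which drone leaves at which stop, where it returns, and how long the truck waits. We study how well this problem can be approximated when the truck carries a whole fleet.

Our starting point is the work of Othman, Shurbevski, Karuno and Nagamochi [17] on the Last-Stretch Delivery Problem (LSDP) and three variants, all with one drone. They proved NP-hardness, and gave 2-approximations for metric instances in which the route is a line, that is, a shortest path of the metric. They left open whether a smaller ratio is attainable.

Boysen et al. [4] studied given truck routes with one or several drones. They classified the complexity of several versions and gave mixed-integer models. We know of no earlier approximation guarantee for the completion time on a given route with several drones.

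Krizanc et al. [12] let the truck move along a straight line without stopping, and gave a 2-approximation for maximizing the number of deliveries of a drone with limited range. Oommen and Luo [16] extended that model to $k$ drones, with guarantee $1-(k/(k+1))^k$. Jana and Mandal [11] maximize profit when the time interval of each delivery is prescribed. Models in which the truck's route is also chosen appear in [2], [14], [15].

We treat $k$ identical drones of unit payload and unlimited range. Flight times are metric, a drone is never slower than the truck, and the truck may wait at stops. Let $N$ be the number of stops and customers. Our results are as follows.

1. **Packed routes.** For fixed $\kappa$ and $\varepsilon$, a $(1+\varepsilon)$-approximation on $\kappa$-packed routes takes time $(k\log N)^{O(\log\log N)}$ times a polynomial (Theorem 2). This is an efficient polynomial-time approximation scheme for every fixed $k$. It remains polynomial for $k\le N^{O(1/\log\log N)}$. With $(1+\varepsilon)k$ drones, polynomial time suffices for all $k$ (Corollary 2).
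2. **Arbitrary routes.** With $k$ part of the input, ratio $2+\varepsilon$ is attainable in polynomial time (Theorem 3). Ratio $2-\varepsilon$ is NP-hard already for $k=1$ (Theorem 1). In particular, the first result needs some assumption on the route.

Packed routes include the lines of [17], and the $c$-packed curves of Driemel et al. [7] at any fixed speed ratio.

The main difficulty is that the fleet size is a hard constraint shared by flights of very different lengths. One cannot afford to stop the truck separately for the rounding errors of every length scale. On packed routes, we isolate a small part of the route on which generous waiting is affordable. Above this part, all scales fit into one constraint system of treewidth $O(\log\log N)$. On arbitrary routes, we show that trimming every flight slightly frees enough drones to absorb the rounding errors at almost all times.

We use several known ideas: list scheduling [9], assignment rounding [18], time stretching [1], dynamic programming over a hierarchical decomposition [3], and geometrically rounded counters on tree decompositions [13]. That a random sphere cuts a packed object in few places underlies the separator theorems in [5], [10].

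Section 2 defines the problem, and Section 3 proves the lower bound. Section 4 treats packed routes and Section 5 arbitrary routes. Section 6 lists open questions.

## 2. Preliminaries

### 2.1 Notation

All input numbers are rational, and "poly" denotes a polynomial of absolute degree in the input length. Distinct points of a metric may have distance zero. For sets $X,Y$, we write $d(X,Y)$ for the least distance between their points. From now on $1/\varepsilon$ is an integer, $\varepsilon\le 1/20$, and
$$\gamma=1+20\varepsilon\le2 .$$
The ratios stated in the introduction follow by rescaling $\varepsilon$.

### 2.2 Problem Model

Let $R=\{r_1,\dots,r_m\}$ be the stops in route order, and let $C$ be a set of $n\ge1$ customers. The *position* $\tau(r)$ is the driving time from $r_1$ to $r$, so $0=\tau(r_1)<\dots<\tau(r_m)=L$. Flight times are given by a metric $d$ on $R\cup C$ with
$$d(r,r')\le|\tau(r)-\tau(r')|\qquad(r,r'\in R).\tag{1}$$

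**The Multi-Drone Last-Stretch Delivery Problem - MD-LSDP**

**Instance:** $R,\tau,C,d$ as above, and a number $k\ge 1$ of drones.

**Feasible Solution:** A *schedule*, consisting of a waiting time $w_i\ge0$ at each stop and one *sortie* for each customer. The truck reaches $r_i$ at time $\tau(r_i)+\sum_{j<i}w_j$ and stays there for time $w_i$. The sortie of $c$ is launched at a time $t$ when the truck is at a stop $r$. It is recovered at a time $t'$ when the truck is at a stop $r'$. Its *duration* $s=t'-t$ must be at least $d(r,c)+d(c,r')$. The sorties are divided into $k$ sequences, one per drone, and each is launched no earlier than its predecessor is recovered.

**Objective:** Minimize the *makespan* $L+\sum_i w_i$.

Write OPT for the optimum, $d_c=d(c,R)$, and $N=n+m$. We may assume $k\le n$ and $N\ge4$.

The route is **$\kappa$-packed** if, for every $\rho>0$, the positions of any set of stops of $d$-diameter at most $\rho$ can be covered by at most $\kappa$ intervals of length $\rho$. This places no restriction on the customers.

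A route is a line in the sense of [17] when equality holds in Eq. (1). Such a route is 1-packed. On a line a flight never takes less time than the corresponding drive, so for $k=1$ our problem is the LSDP. By [17, Lemma 5], it is also equivalent to the alternating variant, the ALSDP.

A Euclidean curve is $c_0$-packed if its length inside every ball is at most $c_0$ times the radius [7]. Suppose the truck follows such a curve at unit speed and the drones have speed $v\ge1$. Then the route is $c_0(4v+1)$-packed. Indeed, from stops of $d$-diameter at most $\rho$, choose a maximal subset with positions more than $\rho/2$ apart. Intervals of length $\rho$ centered at these positions form a cover. If there are at least two of them, they supply disjoint arcs of length $\rho/4$ inside a ball of radius $(v+1/4)\rho$, which bounds their number.

### 2.3 Two Basic Tools

We describe schedules using a *clock* that stands still while the truck drives.

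**Lemma 1** Suppose the truck must traverse a set $S$ of consecutive stops. Let each drone $g$ of a nonempty set have a clock interval $[\alpha_g,\beta_g]$. Let each customer $c$ of some set have a *size* between $2d(c,S)$ and $\theta$. If the total size is at most $\sum_g(\beta_g-\alpha_g)$, then in polynomial time these customers can be scheduled so that drone $g$ flies only within the clock interval $[\alpha_g,\beta_g+\theta]$.

*Proof.* Sort the customers by the position of a nearest stop in $S$, and set $f_g=\alpha_g$. Give the next customer to a drone with least $f_g$ among those with $f_g\le\beta_g$. Such a drone exists, since otherwise the sizes already assigned would exceed $\sum_g(\beta_g-\alpha_g)$.

At clock reading $f_g$, drive to the customer's nearest stop and launch. Increase $f_g$ by the size, and recover the drone as soon as the clock shows the new value. Launch readings never decrease, so the truck only moves forward. If the truck drives for time $x$ during a sortie, the sortie lasts its size plus $x$. This suffices by Eq. (1). □

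Put $T_0=\max\{L,\ \frac2k\sum_c d_c,\ 2\max_c d_c\}$. Each term is a lower bound on OPT. Lemma 1, with $k$ intervals $[0,T_0]$ and $\theta=T_0$, gives
$$T_0\le \mathrm{OPT}\le 3T_0 .\tag{2}$$
We may therefore assume $T_0>0$.

**Lemma 2** (Shmoys and Tardos [18]) Let customers be assigned fractionally to targets, with nonnegative sizes that may depend on the target. In polynomial time one can find an integral assignment that uses only pairs of positive mass and has two properties. A target of mass $\mu$ receives at most $\lceil\mu\rceil$ customers. Its total size grows by at most the largest size fractionally assigned to it.

*Proof.* At each target, sort the mass by nonincreasing size and cut it into $\lceil\mu\rceil$ consecutive slots, all but the last of mass one. This is a fractional matching saturating the customers, so an integral one exists in its support. The customer matched to a slot other than the first is no larger than the average size in the preceding slot. □

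## 3. NP-hardness

We use the following theorem of Dinur et al. [6]. For all $q\ge3$ and $\delta>0$, it is NP-hard to distinguish $q$-uniform hypergraphs on $\nu$ vertices that have a vertex cover of size at most $(1/(q-1)+\delta)\nu$ from those in which every vertex cover has size at least $(1-\delta)\nu$.

**Theorem 1** Approximating the MD-LSDP within any constant less than 2 is NP-hard, even when $k=1$ and $d$ is Euclidean.

*Proof.* Fix an integer $J\ge6$, and take $q=2J+1$ and $\delta=1/J^2$. Let the hypergraph have vertices $1,\dots,\nu$ and edge set $\mathcal E$. Put $\lambda=1/(2J^2|\mathcal E|)$.

All points lie on the real axis. For each $1\le j<J$ and $e\in\mathcal E$, choose a *site* $x(j,e)$, so that the sites are distinct multiples of $\lambda$ in $(0,1/(2J)]$. The instance consists of:

- stops at the origin, with positions $0,1,\dots,\nu$;
- for each $v$, $j$ and $e\ni v$, a stop at $x(j,e)$ with position $v-1+j/J+x(j,e)$, said to belong to *group* $(v,j)$;
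- $\nu/\lambda$ customers at each site;
- $n_0=\lceil(1-1/J)\nu\rceil$ *distant* customers at $-1/2$.

Equation (1) holds with equality within a group. Any other two stops have distance at most $1/(2J)$ and positions at least $1/(2J)$ apart. Call the range of positions $[v-1,v]$ *stretch* $v$.

Suppose some cover has size at most $\nu/J$. Serve the customers at the sites by sorties of duration zero in the stretches of the cover. At least $n_0$ stretches remain, and each can serve a distant customer without waiting. Thus $\mathrm{OPT}=\nu$.

Now suppose every cover has size at least $(1-\delta)\nu$, and consider a schedule of makespan less than $2\nu$. Some launch or recovery occurs at every site, since otherwise each of its customers would take time at least $2\lambda$. So, for each $j$, the vertices $v$ with a launch or recovery in group $(v,j)$ form a cover. Hence all but at most $\nu/J$ stretches have such an event in each of their $J-1$ groups.

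These events cut those stretches into pieces of length at most $3/(2J)$. There is only one drone, so no event lies strictly inside a sortie. During any one sortie, the truck therefore drives for at most $3/J$ within those stretches. Each distant sortie lasts at least 1, so the makespan is at least
$$n_0+(\nu-\nu/J-3n_0/J)\ge(2-5/J)\nu .$$
Since $J$ is arbitrary, the theorem follows. □

## 4. Approximation Scheme for Packed Routes

In this section the route is $\kappa$-packed for a given $\kappa$, and $O(\cdot)$ hides factors polynomial in $\kappa/\varepsilon$.

We divide the route into *stations*, which are short enough to be treated almost as points. Sorties that are long compared with both end stations are counted in *lanes*. Every other sortie becomes divisible load at a station.

### 4.1 Windows

Scale time so that $T_0=m/\varepsilon^2$, and choose the integer $h$ with $3T_0<2^h\le6T_0$. A *window* of level $j\in\{0,\dots,h\}$ is an interval $[i2^j,(i+1)2^j)\subseteq[0,2^h)$, with $i$ an integer, that contains the position of a stop. We also regard a window $W$ as the set of its stops. Write $|W|=2^j$ for its length, $r(W)$ for its first stop, and $\tau(W)$ for the position of that stop. Put $\theta(W)=|W|/\varepsilon$.

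The windows form a tree under inclusion of intervals. By Eq. (1), $W$ has diameter at most $|W|$. Packedness gives, for $\rho\ge2^j$,
$$\text{at most }4\kappa\rho/2^j\text{ windows of level }j\text{ have a stop within distance }\rho\text{ of a given point.}\tag{3}$$

Put $K=4/\varepsilon^3$. Windows $X$ and $W$ are *near* if
$$\max\{|X|,|W|,d(X,W)\}\le K\min\{|X|,|W|\}.$$
Each window is near $O(1)$ windows, including itself, its parent, its children and its sibling.

**Lemma 3** In polynomial time one can find a set $\mathcal T$ of windows, containing the root and closed under taking parents and siblings, with the following properties.

(a) The leaves of $\mathcal T$ have total length at most $2\varepsilon^2T_0$.

(b) If $W$ is a leaf of $\mathcal T$, $X\in\mathcal T$ and $d(X,W)\le K|W|$, then $|X|\ge|W|/2$.

(c) Let $G$ be the graph on $\mathcal T$ in which two windows are adjacent if both are near a common window. Then $G$ has treewidth $O(\log\log N)$.

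*Proof.* Put $Q=5K^2$. By the triangle inequality, adjacent windows $X,X'$ satisfy
$$|X'|\le Q|X|,\qquad d(r(X),r(X'))\le Q|X|.\tag{4}$$
Let $D=\lceil\log_2h\rceil+D_0$, where $D_0=O(1)$ is sufficiently large.

For each window $Y$, of level $j$, we choose a radius $\rho_Y\in[2^j,2^{j+1}]$. A window $X$ of level at most $j$ *touches* $Y$ if
$$|d(r(X),r(Y))-\rho_Y|\le Q|X|.$$
If $X$ touches $Y$, so do its ancestors up to level $j$, because $Q|X|+2|X|\le 2Q|X|$.

Suppose the radius is uniformly random. A window of level $i$ then touches $Y$ with probability at most $2Q2^{i-j}$. By Eq. (3), only $O(2^{j-i})$ windows of that level can touch $Y$ at all. So the expected number of touching windows is $O(1)$ per level. By Markov's inequality, some radius has $O(D)$ touching windows on levels $j-D,\dots,j$, of which only $O(1)$ are on level $j-D$. The counts change at polynomially many radii, so we can find such a radius. Fix it. If $j\ge D$, *mark* the windows of level $j-D$ that touch $Y$.

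Call $W$ *terminal* if $|W|=1$, or if some marked window $Z$ satisfies
$$d(W,Z)\le2(K+1)(|Z|-|W|).\tag{5}$$
Let $\mathcal T$ consist of the windows with no terminal proper ancestor. Its leaves are terminal, and so is every marked window.

(a) There are at most $2^{h-j}$ windows of level $j$, so the marked windows have total length $O(h2^{h-D})$. By Eq. (3), the leaves satisfying Eq. (5) for a given $Z$ lie inside $O(1)$ windows of length $|Z|$. For large enough $D_0$, all leaves of this kind thus have total length at most $\varepsilon^2T_0$. Leaves of length one contribute at most $m=\varepsilon^2T_0$.

(b) We may assume $|W|\ge2$, so Eq. (5) holds for some $Z$. Let $W'$ be the window of length $|W|/2$ containing a stop of $X$ nearest to $W$. Then
$$d(W',Z)\le(K+1)|W|+d(W,Z)\le2(K+1)(|Z|-|W'|).$$
So $W'$ is terminal, and $X$ is not a proper descendant of it. Hence $|X|\ge|W'|$.

(c) For a window $Y$ of level $j$, let
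$$\mathrm{Box}(Y)=\{X\in\mathcal T:\ |X|\le|Y|,\ d(r(X),r(Y))\le\rho_Y\}.$$
This set contains every window of $\mathcal T$ inside $Y$. Let $\partial Y$ be the set of its members that have a neighbor outside it.

By Eq. (4), each $X\in\partial Y$ either has $|X|>|Y|/Q$ or touches $Y$. There are $O(1)$ members of the first kind. A touching window below level $j-D$ has a marked proper ancestor, and so is not in $\mathcal T$. Therefore $\partial Y$ has $O(D)$ members.

Given a nonempty $S\subseteq\mathcal T$, choose $Y$ of least level $j$ whose box contains more than half of $S$. The root shows that $Y$ exists. Delete from $G$:

- the set $\partial Y$;
- the level-$j$ members of $\mathrm{Box}(Y)$;
- the set $\partial Y'$, for every level-$(j-1)$ window $Y'$ containing a member of $\mathrm{Box}(Y)$.

By Eq. (3), we have deleted $O(D)$ vertices. Each remaining component lies outside $\mathrm{Box}(Y)$ or inside some $\mathrm{Box}(Y')$. It therefore contains at most half of $S$. A graph in which every vertex set has such a separator of size $O(D)$ has treewidth $O(D)$ [8, Section 11.2]. □

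From now on all windows belong to $\mathcal T$. Fix a nearest stop for each customer $c$. The *home* of $c$ is the smallest window that contains this stop and has length at least $d_c$. A home is a leaf or has length less than $2d_c$. If $X$ contains the home of $c$, then for every stop $r$,
$$d(c,r)\le d(X,r)+2|X|\le d(c,r)+3|X|.\tag{6}$$

### 4.2 Labelings

Put $P=2/\varepsilon^2+1$. Each window has *ports*: an entry, *ticks* $0,\dots,P$, and an exit.

A *lane* $e$ from a window $U$ to a window $V$ has three parts. Its launch port is a tick or the exit of $U$. Its recovery port is a tick or the entry of $V$. Its length is some $\Delta(e)\in\{|U|,2|U|,\dots,K|U|\}$. We require one of the following:

- $U=V$, and the two ports are ticks in increasing order;
- $U$ lies entirely before $V$, and $\max\{|U|,|V|,\tau(V)-\tau(U)\}\le K\min\{|U|,|V|\}$.

In the second case, let $B(e)$ be the set of maximal windows lying between $U$ and $V$. Each is a sibling of $U$, of $V$, or of an ancestor of one of them. Its length is therefore between $\min\{|U|,|V|\}$ and $\tau(V)-\tau(U)$. It follows that $V$ and all members of $B(e)$ are near $U$, and that there are $O(1)$ lanes from $U$.

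Let $\eta=\varepsilon/(4h+2)$, so that $(1+\eta)^{2h+1}\le1+\varepsilon$. Let $\Gamma$ consist of 0 and the numbers $(1+\eta)^i/n$, $i=0,1,\dots$, up to $10n2^h/\varepsilon$. Then $\Gamma$ has $O(\log^2N)$ elements. Let $E_{\max}=O(kh)$ be $k(h+1)$ times the largest number of lanes from windows near any one window.

The *label* of a window $W$ has the following entries.

| Entry | Range | Meaning |
|---|---|---|
| status | upper, station, lower | place of $W$ relative to the stations |
| $p(W)$ | $0,\dots,P$ | waiting at a station, in units of its length |
| $o(W)$ | $\Gamma$ | lower estimate of the waiting in $W$ |
| $y(e)$, for lanes from $W$ | $0,\dots,k$ | number of flights in $e$ |
| $z(\pi)$, for ports of $W$ | $0,\dots,k$ | flights under way just after $\pi$ |
| $a(W,e)$, for lanes from windows near $W$ | $0,\dots,k$ | customers sent to $e$ |
| $b(W,W')$, for $W'$ near $W$ | $\Gamma$ | load sent to $W'$ |
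| $E(W)$ | $0,\dots,E_{\max}$ | customers passed up, bound for lanes |
| $F(W)$ | $\Gamma$ | other customers passed up |
| $\Lambda(W)$ | $\Gamma$ | load passed up |

A labeling is *valid* if it satisfies the following seven conditions.

**(C1)** The root is not lower, and no leaf is upper. A non-root window is lower exactly when its parent is not upper.

Thus the stations partition the stops. For a station $A$, put $\omega(A)=p(A)|A|$. The *active* ports are the ticks $(A,0),\dots,(A,p(A))$ of the stations, and the entries and exits of the upper windows. We order them by a left-to-right depth-first traversal of $\mathcal T$.

**(C2)** For a station, $o(A)\le\omega(A)$. For an upper window, $o(W)$ is at most the sum of $o$ over its children.

**(C3)** Let $e$ be a lane from $U$ to $V$ with $y(e)>0$. Both its ports are active. If it joins ticks $i<i'$ of $U=V$, then $\Delta(e)\le(i'-i)|U|$. Otherwise
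$$\Delta(e)\le\tau(V)-\tau(U)-|U|+\xi+\xi'+\sum_{W\in B(e)}o(W).\tag{7}$$
Here $\xi=(p(U)-i)|U|$ for launch tick $i$, and $\xi=0$ for an exit. Likewise $\xi'=i'|V|$ for recovery tick $i'$, and $\xi'=0$ for an entry.

**(C4)** Along the active ports, starting from zero, $z$ increases by $y(e)$ at the launch port of each lane $e$ and decreases by $y(e)$ at its recovery port.

A lane *passes over* a station $A$ if its launch port precedes all ticks of $A$ and its recovery port follows them all. Let $k(A)$ be $k$ minus the sum of $y(e)$ over these lanes. This can be computed locally: it equals $k-z(A,p(A))$ plus the sum of $y(e)$ over lanes from $A$ to other windows. Put
$$\mathrm{cap}(A)=|A|\sum_{i<p(A)}\bigl(k-z(A,i)\bigr)+5\theta(A)k(A).$$

**(C5)** For each lane, $\sum_Xa(X,e)\le y(e)$.

**(C6)** For each $W$, add $\sum_Xb(X,W)$ to the sum of $\Lambda$ over the children of $W$. The result is at most $\Lambda(W)$ if $W$ is lower, at most $\gamma\,\mathrm{cap}(W)$ if $W$ is a station, and zero if $W$ is upper.

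The *items* of a window $X$ are its home customers, each of mass one, and two tokens. The *long token* has as its mass the sum of $E$ over the children of $X$. The *short token* has the corresponding sum of $F$. The distance from either token to a stop $r$ is defined to be $d(X,r)+2|X|$.

An item $x$ *fits* a lane $e$ from $U$ to $V$ if $d(r,x)+d(x,r')\le\gamma\Delta(e)$ for all $r\in U$ and $r'\in V$. Its *size at* a window $W$ is $2d(x,W)+1/n$.

**(C7)** At the root, $E=F=0$. The items of each window $X$ can be distributed fractionally among the following outlets.

- A lane $e$ from a window near $X$ takes mass at most $a(X,e)$. It accepts items that fit it, except the short token.
- A window $W$ near $X$ takes total size at most $b(X,W)$. It accepts items whose size at $W$ is at most $3\theta(W)$, except the long token.
- One upward outlet takes mass at most $E(X)$, and accepts all items except the short token.
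- A second upward outlet takes mass at most $F(X)$, and accepts all items except the long token.

The *cost* of a labeling is $\sum_A(\omega(A)+12\theta(A))$, summed over its stations.

### 4.3 The Procedure and Its Analysis

**Procedure Fleet Schedule I**

**Input:** An MD-LSDP instance with a $\kappa$-packed route, and $\varepsilon$.

**Output:** A schedule.

1. Construct $\mathcal T$ by Lemma 3.
2. Find a valid labeling of minimum cost.
3. Convert it into a schedule by Lemma 5 below, and **return** the schedule.

**Lemma 4** Procedure Fleet Schedule I runs in time $(k\log N)^{O(\log\log N)}\cdot\mathrm{poly}$.

*Proof.* A label has $O(1)$ entries, so each window has $(k\log N)^{O(1)}$ possible labels. Each condition involves only labels of windows near one common window, and these form a clique of $G$. For given labels a condition can be checked in polynomial time, (C7) by linear programming.

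For a graph of treewidth $t$, a tree decomposition of width $O(t)$ can be found in time $2^{O(t)}\cdot\mathrm{poly}$, and every clique lies in one of its bags [8, Chapter 11]. The cost is a sum of terms that each depend on one label. Dynamic programming over the labelings of the bags, with Lemma 3(c), gives the bound. □

The next two lemmas translate between labelings and schedules.

**Lemma 5** A valid labeling of cost $\Phi$ yields, in polynomial time, a schedule of makespan at most $\gamma(L+\Phi)$.

*Proof.* *Assigning customers.* Process the windows from the leaves upward. The customer mass arriving through each kind of upward outlet is at most the mass of the corresponding token. Distribute it in that token's proportions. Nothing leaves the root, so every customer ends up fractionally assigned to lanes and windows.

By Eq. (6), a customer is no farther from any stop than a token representing it. So customers fit their lanes, and their sizes are not underestimated. By (C6), upper windows receive nothing. Move all mass at lower windows to the stations containing them, which does not increase sizes. Now lane $e$ has mass at most $y(e)$, and station $A$ has total size at most $\gamma\,\mathrm{cap}(A)$.

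Apply Lemma 2. Lane $e$ receives at most $y(e)$ customers. Station $A$ receives customers of size at most $3\theta(A)$ each, with total size at most $\gamma\,\mathrm{cap}(A)+3\theta(A)$. If $k(A)=0$, then $\mathrm{cap}(A)=0$ and $A$ receives nobody, because sizes are positive.

*Assigning drones.* Reserve $y(e)$ flights in each lane, some of which may stay empty. Replace an exit by the last active tick before it, and an entry by the first active tick after it. Give tick $(A,i)$ the nominal time
$$\tau(A)+\sum_{A'\text{ before }A}\omega(A')+i|A|.$$
The members of $B(e)$ are upper windows or stations when $y(e)>0$. So by (C2) and (C3), each flight in $e$ spans nominal time at least $\Delta(e)$.

Between consecutive active ticks, the active ports are some exits followed by some entries. Hence the number of flights spanning two consecutive ticks is a value of $z$, and is at most $k$. Interval coloring assigns the flights to $k$ drones.

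*Running a station.* We first build a schedule for the metric $d/\gamma$, which also satisfies Eq. (1), and divide all sizes by $\gamma$. Let the clock start at zero when the truck reaches a station $A$, and write $\theta=\theta(A)$.

Exactly $k(A)$ drones have no flight passing over $A$. For such a drone $g$, let $\alpha_g=i|A|$ if it has a flight from an earlier station to tick $(A,i)$, and $\alpha_g=0$ otherwise. Let $\beta_g=i|A|$ if it has a flight from tick $(A,i)$ to a later station, and $\beta_g=\omega(A)$ otherwise. Let $\lambda_g$ be the total nominal length of its flights with both ends in $A$. Then
$$\sum_g(\beta_g-\alpha_g-\lambda_g)=|A|\sum_{i<p(A)}\bigl(k-z(A,i)\bigr).$$

Recover the incoming flight of $g$ at reading $\alpha_g$. Then perform its flights within $A$ back to back. The intervals $[\alpha_g+\lambda_g,\beta_g+8\theta]$ have total length $\mathrm{cap}(A)+3\theta k(A)$. Lemma 1 therefore serves the customers assigned to $A$, with drone $g$ finishing by reading $\beta_g+11\theta$. Launch its outgoing flight at that reading. The truck leaves $A$ at reading $\omega(A)+12\theta$.

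A flight within one station keeps its clock length. Compared with its nominal time, a flight from $A$ to a later station gains at least $\theta(A)$ of waiting and loses at most $|A|$ of driving. So every flight in a lane $e$ lasts at least $\Delta(e)$. This suffices in the metric $d/\gamma$ for any customer that fits $e$.

The makespan is $L+\Phi$. Multiply all event times by $\gamma$, and let the truck wait out the surplus of each drive. The result is feasible for $d$. □

**Lemma 6** Some valid labeling has cost at most $(1+39\varepsilon)\mathrm{OPT}-L$.

*Proof.* Fix an optimal schedule. Let $w(W)$ be its total waiting in $W$, and $\mathrm{arr}(W)$ its arrival time at $r(W)$. Entries not specified below are zero.

*Stations.* The stations are the maximal windows $A$ that are leaves or satisfy $w(A)>|A|/\varepsilon^2$. Upper windows thus satisfy $w(W)\le|W|/\varepsilon^2$. Every station has $w(A)\le2|A|/\varepsilon^2$, by the bound for its parent or, at the root, by Eq. (2). Put $p(A)=\lceil w(A)/|A|\rceil+1\le P$. Then
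$$w(A)+|A|\le\omega(A)\le w(A)+2|A|.$$
By Lemma 3(a), $\sum_A|A|\le2\varepsilon^2T_0+\varepsilon^2\mathrm{OPT}\le3\varepsilon^2\mathrm{OPT}$. The cost is therefore at most
$$\mathrm{OPT}-L+\frac{13}{\varepsilon}\sum_A|A|\le(1+39\varepsilon)\mathrm{OPT}-L .$$
Define $o$ from the stations upward, rounding the bounds in (C2) down into $\Gamma$. Then $o(W)\ge(1-\varepsilon)w(W)$ for stations and upper windows.

Consider a sortie of duration $s$ launched in station $A$ and recovered in station $A'$. It is *long* if $s>\max\{\theta(A),\theta(A')\}$. Otherwise it is *short*, and we charge it to one of these two stations whose value of $\theta$ is at least $s$.

*Lanes for long sorties.* Let a long sortie be launched at time $t$ and recovered at time $t'$. Let $U\supseteq A$ and $V\supseteq A'$ be the smallest windows of length greater than $\varepsilon^3s/2$. Both have length less than $\varepsilon s$.

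If one of them is upper, its length is at most $\varepsilon^3s$ and its waiting is at most $\varepsilon s$. The truck then needs at most $2\varepsilon s$ to pass through it, so it cannot contain both ends of the sortie. Thus either $U=V$ is a station, or $U$ lies before $V$. In the latter case $\tau(V)-\tau(U)\le2s\le K\min\{|U|,|V|\}$.

If $U$ is a station, use launch tick $\lceil(t-\mathrm{arr}(U))/|U|\rceil$, and otherwise use its exit. If $V$ is a station, use recovery tick $\lfloor(t'-\mathrm{arr}(V))/|V|\rfloor$, and otherwise use its entry.

We claim that the bound on $\Delta(e)$ in (C3) is at least $(1-5\varepsilon)s$. For $U=V$, rounding loses at most $2\varepsilon s$. For $U\neq V$,
$$s=\tau(V)-\tau(U)+\bigl[w(U)-t+\mathrm{arr}(U)\bigr]+\bigl[t'-\mathrm{arr}(V)\bigr]+\sum_{W\in B(e)}w(W).$$
Compare this with Eq. (7). The term $\xi$ is at least the first bracket minus $\varepsilon s$. The term $\xi'$ is at least the second bracket minus $2\varepsilon s$. Replacing $w$ by $o$ in the sum loses at most $\varepsilon s$, and so does subtracting $|U|$. This proves the claim.

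Choose as $\Delta(e)$ a multiple of $|U|$ between $(1-6\varepsilon)s$ and $(1-5\varepsilon)s$. Let $y(e)$ count the sorties given lane $e$. We rounded inward, so the recovery port of a long sortie never follows the launch port of the same drone's next long sortie. Hence $y$, and the values $z$ defined by (C4), are at most $k$.

*Capacity for short sorties.* We show that
$$\sum_{c\text{ charged to }A}\bigl(2d(c,A)+1/n\bigr)\le\mathrm{cap}(A).\tag{8}$$

A short sortie with both ends in $A$ lasts at least $2d(c,A)$. It lies in the time interval of length $\omega(A)$ that starts at $\mathrm{arr}(A)$. Divide this interval into slots $i=0,\dots,p(A)-1$ of length $|A|$. A sortie counted in $z(A,i)$ is launched by the start of slot $i$. It is not recovered until that slot ends or the truck has left $A$. So at most $k-z(A,i)$ drones spend time on such short sorties in slot $i$. The first term of $\mathrm{cap}(A)$ therefore covers their values $2d(c,A)$.

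A drone whose lane passes over $A$ has no sortie charged to $A$. Each of the other $k(A)$ drones has at most two charged sorties with just one end in $A$. Each of these has $2d(c,A)\le2s\le2\theta(A)$. If any sortie is charged to $A$, the terms $1/n$ sum to at most $1\le\theta(A)k(A)$. This proves Eq. (8).

*Sending long customers.* Let $c$ have a long sortie in lane $e$ from $U$ to $V$. Let $X$ be the smallest window that contains the home of $c$ and has $|X|>\varepsilon s/2$. Pass $c$ up to $X$ through the outlets $E$, and send it from there to $e$.

We have $d(X,U)\le s$. If $X$ is not the home, then $|X|\le\varepsilon s$. If it is the home and not a leaf, then $|X|<2d_c\le s$. If it is a leaf, Lemma 3(b) gives $|X|\le2|U|\le s$. In all cases $X$ is near $U$.

At $X$, the customer is either an item itself or part of the long token. By Eq. (6), the flight to this item between any stops of $U$ and $V$ takes at most
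$$s+|U|+|V|+6\varepsilon s\le(1+8\varepsilon)s\le\gamma(1-6\varepsilon)s .$$
So the item fits $e$. Let $a$ and $E$ be the exact counts. Then (C5) holds. Also $E\le E_{\max}$, since each customer passed up from a window goes to a lane from a window near one of its ancestors.

*Sending short customers.* Let $c$ be charged to $A$, and let $r\in A$ attain $\delta=d(c,A)\le\theta(A)$. Let $W$ be the smallest window containing $r$ with $|W|\ge\varepsilon\delta$. Then $W\subseteq A$. Let $X$ be the smallest window containing the home of $c$ with $|X|\ge\varepsilon\delta$. Pass $c$ up to $X$ through the outlets $F$, and send it from there to $W$.

We have $d(X,W)\le2\delta\le K\min\{|X|,|W|\}$. Each of $X$ and $W$ is a leaf or has length less than $2\delta$. If the longer one is a leaf, Lemma 3(b) bounds the ratio of their lengths by two. So in either case they are near.

If $X$ is not the home, then $|X|<2\varepsilon\delta$. By Eq. (6), the item representing $c$ has size at $W$ at most
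$$(1+6\varepsilon)2\delta+1/n\le3\theta(W),$$
where we used $\delta\le\theta(W)$ and $\theta(W)\ge20$.

It remains to choose $F$, $b$ and $\Lambda$ in $\Gamma$. Working upward, distribute each short token in the same proportions as the customers it represents. Round the resulting values of $F$ and $b$ up into $\Gamma$. Then, again working upward, let $\Lambda$ at each lower window be the sum in (C6), rounded up.

Each contribution passes through at most $2h+1$ roundings, and so grows by a factor of at most $1+\varepsilon$. All values stay within the range of $\Gamma$. By Eq. (8), the sum in (C6) at a station $A$ is at most $(1+\varepsilon)(1+6\varepsilon)\,\mathrm{cap}(A)\le\gamma\,\mathrm{cap}(A)$. Thus (C6) and (C7) hold. □

**Theorem 2** For every MD-LSDP instance with a $\kappa$-packed route, Procedure Fleet Schedule I returns a schedule of makespan at most $(1+100\varepsilon)\mathrm{OPT}$. Its running time is
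$$(k\log N)^{\chi\log\log N}\cdot\mathrm{poly},$$
where $\chi$ is polynomial in $\kappa/\varepsilon$.

*Proof.* By Lemmas 5 and 6, the ratio is at most $(1+20\varepsilon)(1+39\varepsilon)\le1+100\varepsilon$. Lemma 4 gives the time. □

**Corollary 1** The running time in Theorem 2 is at most $f(k,\kappa,\varepsilon)\cdot\mathrm{poly}$ for some function $f$. For fixed $\kappa$ and $\varepsilon$, it is polynomial whenever $k\le N^{O(1/\log\log N)}$.

*Proof.* Put $\ell=\log\log N$. The first claim follows from $\chi\ell\log k\le(\chi\log k)^2+\ell^2$ and $\ell^2=o(\log N)$. The second is immediate. □

The case $k=\kappa=1$ answers the question of [17] for the LSDP and the ALSDP, under the metric and line assumptions made there.

**Corollary 2** For a $\kappa$-packed route and any $k$, one can find in time $f(\kappa,\varepsilon)\cdot\mathrm{poly}$ a schedule that uses at most $(1+2\varepsilon)k$ drones and has makespan at most $1+100\varepsilon$ times the optimum for $k$ drones.

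*Proof.* Associate an exit with the last stop of its window, and any other port with the first stop. If a lane from $U$ is counted in $z(\pi)$, the position of the stop associated with $\pi$ is within $2K|U|$ of $\tau(U)$. Hence at most $H=O(h)$ lanes contribute to any $z(\pi)$. Put $M=\lfloor\varepsilon k/H\rfloor$. If $M=0$, then $k=O(\log N)$ and Theorem 2 suffices.

Otherwise keep $\mathcal T$, and replace $k$ by $k'=\lfloor(1+2\varepsilon)k\rfloor$ in Section 4.2. Restrict $y$ and $z$ to multiples of $M$, and let $a$ and $E$ range over $\Gamma$. Each window now has $(\log N)^{O(1)}$ labels, which gives the running time. Lemma 5 is unaffected.

In Lemma 6, round $a$ and $E$ in the same way as $b$ and $F$. Replace $y(e)$ by the least multiple of $M$ that is at least $(1+\varepsilon)y(e)$. Every value of $z$, and the number of flights passing over any station, grows by at most $\varepsilon k+HM\le2\varepsilon k$. These are integers, so they grow by at most $k'-k$. Thus $z\le k'$, no capacity decreases, and the labeling is valid at the same cost. □

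## 5. Approximation Algorithm for Arbitrary Routes

We now drop packedness and divide time, rather than the route, into a constant number of phases. For a given $T$, the *cells* of level $j\ge0$ are the $\varepsilon^{-j}$ consecutive intervals of length $\varepsilon^jT$ that make up $[0,T]$.

**Procedure Fleet Schedule II**

**Input:** An MD-LSDP instance, and $\varepsilon$.

**Output:** A schedule.

1. Enumerate all combinations of the following choices:
   - a value $T\in\{T_0,(1+\varepsilon)T_0,(1+\varepsilon)^2T_0,\dots\}$ with $T\le4T_0$;
   - an even level $j<2\varepsilon^{-7}$, whose cell length we denote by $\sigma$;
   - a set of at most an $\varepsilon^2$ fraction of the level-$j$ cells, each of which is replaced by its subcells of level $j+2$, giving a partition of $[0,T]$ into *phases* $I_1,\dots,I_q$;
   - stops $u_0,\dots,u_q$ in nondecreasing route order, with $u_0=r_1$ and $u_q=r_m$;
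   - integers $y_{ab}\ge0$ for $0\le a<b\le q$, such that $k_i=k-\sum_{a<i\le b}y_{ab}\ge0$ for all $i$.
2. Put $x_i=\gamma(|I_i|+2\varepsilon\sigma)$, and let $S_i$ be the set of stops from $u_{i-1}$ to $u_i$. By linear programming, seek a fractional assignment of all customers to pairs $(a,b)$ and phases $i$ as follows.
   - Pair $(a,b)$ takes mass at most $y_{ab}$. It accepts customers $c$ with
   $$d(u_a,c)+d(c,u_b)\le\tau(u_b)-\tau(u_a)+\sum_{a<i\le b}x_i .\tag{9}$$
   - Phase $i$ is available if $k_i\ge1$. It accepts customers whose size $2d(c,S_i)$ is at most $2\varepsilon\sigma$, up to total size $k_ix_i$.
3. Take a feasible combination with least $T$, and round its assignment by Lemma 2.
4. In phase $i$, drive from $u_{i-1}$ to $u_i$ and let the clock run for $x_i+4\varepsilon\sigma$. Serve the customers of pair $(a,b)$ by flights from the start of phase $a+1$ to the end of phase $b$. Serve those of phase $i$ by Lemma 1, giving $k_i$ free drones the interval $[0,x_i+2\varepsilon\sigma]$.
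5. **return** the schedule.

**Lemma 7** For fixed $\varepsilon$, Procedure Fleet Schedule II runs in polynomial time. If it selects the value $T$, it returns a feasible schedule of makespan at most $L+(1+36\varepsilon)T$.

*Proof.* We have $q\le2T/\sigma$, which is bounded in terms of $\varepsilon$. So there are polynomially many combinations.

Since all $k_i\ge0$, interval coloring assigns the flights of the pairs to $k$ drones and leaves at least $k_i$ drones free in phase $i$. These flights are feasible by Eq. (9). After rounding, an available phase has total size at most $k_i(x_i+2\varepsilon\sigma)$, so Lemma 1 applies with $\theta=2\varepsilon\sigma$. The total clock time is at most $\gamma T+8\varepsilon\sigma q\le(1+36\varepsilon)T$. □

It remains to show that a good combination exists. Fix an optimal schedule and a value $T\ge\mathrm{OPT}$, and let the truck stay at $r_m$ until time $T$.

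The *grain* of a sortie of duration $s>0$ is the largest cell length that is at most $\varepsilon s$. It exceeds $\varepsilon^2s$. Consider the cells of this length that lie inside the sortie's time interval. The first and last are its *margins*, and the union of the others is its *core*. Each end of the core is within $2\varepsilon s$ of the corresponding end of the sortie.

At a level with cell length $\sigma$, a sortie is *large* if its grain is at least $\sigma$. It is *medium* if its grain is $\varepsilon\sigma$ or $\varepsilon^2\sigma$. Otherwise, including when $s=0$, it is *small*, and then $s<\varepsilon\sigma$.

For a cell $I$, let $\varphi(I)$ be $k$ minus the number of cores containing $I$. Let $\mu(I)$ count the sorties, medium at the level of $I$, whose cores meet the interior of $I$ without containing $I$. Call $I$ *crowded* if $\mu(I)>\varepsilon\varphi(I)$. The next bound does not depend on $k$.

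**Lemma 8** At some even level $j<2\varepsilon^{-7}$, at most an $\varepsilon^2$ fraction of the cells is crowded.

*Proof.* Let $I$ be a crowded cell of level $j$. Each sortie counted by $\mu(I)$ has a core endpoint in the interior of $I$, and hence a margin inside $I$. That margin contains at least one of the $\varepsilon^{-2}$ subcells of level $j+2$. So some such subcell lies in the margins of more than $\varepsilon^3\varphi(I)$ sorties that are medium at level $j$. Designate one such subcell.

Choose a uniformly random time, and let $J_0\supset J_2\supset\cdots$ be the cells of even level containing it. Say that a *hit* occurs at level $j$ if $J_j$ is crowded and $J_{j+2}$ is its designated subcell. Given that $J_j$ is crowded, this has probability $\varepsilon^2$.

Suppose hits occur at levels $j_1<\dots<j_\ell$, and put $I=J_{j_\ell}$. The sorties counted at different hits have different grains, and all have $J_{j_\ell+2}$ inside a margin. They are therefore distinct from each other and from the sorties whose cores contain $I$. All of these are in flight simultaneously, so the hits count at most $\varphi(I)$ sorties in total.

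On the other hand, the hit at level $j_i$ counts more than $\varepsilon^3\varphi(J_{j_i})\ge\varepsilon^3\varphi(I)$ sorties. Hence $\varphi(I)>0$ and $\ell<\varepsilon^{-3}$. Taking expectations,
$$\sum_{j\text{ even}}\Pr[J_j\text{ is crowded}]\le\varepsilon^{-5}.$$
One of the first $\varepsilon^{-7}$ terms is at most $\varepsilon^2$. □

**Theorem 3** For fixed $\varepsilon$ and every MD-LSDP instance, with $k$ part of the input, Procedure Fleet Schedule II returns in polynomial time a schedule of makespan at most
$$L+(1+39\varepsilon)\mathrm{OPT}\le(2+39\varepsilon)\mathrm{OPT}.$$

*Proof.* By Eq. (2), some enumerated $T$ lies between OPT and $(1+\varepsilon)\mathrm{OPT}$. Since $(1+36\varepsilon)(1+\varepsilon)\le1+39\varepsilon$, Lemma 7 shows that it suffices to find a feasible combination for this $T$.

Take the level $j$ from Lemma 8, and subdivide exactly the crowded cells. Let $u(t)$ be the stop whose position is nearest to the truck's position at time $t$, with ties going to the earlier stop. Then $u(t)$ moves forward with $t$. If the truck is at stop $r$ at time $t_0$, Eq. (1) gives
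$$d(u(t),r)\le2|t-t_0| .\tag{10}$$
Let $u_0,\dots,u_q$ be the values of $u$ at the phase boundaries.

Consider a medium or large sortie of a customer $c$, with duration $s$ and core $[t_1,t_2]$. Assign $c$ to the pair $(a,b)$ such that $I_{a+1},\dots,I_b$ are the phases whose interiors meet the core. By Eq. (10),
$$d(u(t_1),c)+d(c,u(t_2))\le(1+8\varepsilon)s\le\gamma(1-4\varepsilon)s\le\gamma(t_2-t_1).$$
Moving the two ends outward to $u_a$ and $u_b$ adds at most $\tau(u_b)-\tau(u_a)$. Thus Eq. (9) holds. Let $y_{ab}$ count the customers assigned to $(a,b)$.

Let $\varphi_i\ge0$ be $k$ minus the number of medium and large sorties whose cores contain $I_i$. If $I_i$ has level $j+2$, every such core that meets its interior contains it, so $k_i=\varphi_i$. Otherwise $I_i$ is an uncrowded cell of level $j$, so $\varphi_i=\varphi(I_i)$ and $k_i=\varphi_i-\mu(I_i)$. In both cases
$$k_i\ge(1-\varepsilon)\varphi_i\ge0 .$$

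Assign each small sortie to a phase $I_i$ containing its launch time. Its launch stop lies in $S_i$, so its size is at most $2s\le2\varepsilon\sigma$. At most $\varphi_i$ drones fly the sorties assigned to $I_i$. If there is any such sortie, then $\varphi_i\ge1$ and hence $k_i\ge1$.

A small sortie that is also recovered in $I_i$ has size at most its duration. Each drone has at most one other sortie assigned to $I_i$. The total size in the phase is therefore at most
$$\varphi_i(|I_i|+2\varepsilon\sigma)\le k_ix_i ,$$
because $\gamma(1-\varepsilon)\ge1$. So the assignment satisfies all constraints of Line 2. □

Theorems 1 and 3 together give the following.

**Corollary 3** Unless $\mathrm P=\mathrm{NP}$, the infimum of the polynomial-time approximation ratios for the MD-LSDP, with $k$ part of the input, is exactly 2.

## 6. Conclusion

We studied last-stretch delivery along a fixed route by identical drones of unit payload and unlimited range that are never slower than the truck. On arbitrary routes, with the fleet size part of the input, the approximation threshold is 2 unless $\mathrm P=\mathrm{NP}$. On packed routes every ratio above 1 is attainable. The running time is polynomial for fleets of up to $N^{O(1/\log\log N)}$ drones, and for all fleets if a small fraction of extra drones is allowed.

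For larger fleets without extra drones, our scheme takes time $N^{O(\log\log N)}\cdot\mathrm{poly}$, and we do not know whether polynomial time is possible. The lower bound of 2 uses one drone, so the threshold for each fixed $k\ge2$ on arbitrary routes remains open. Our results also do not cover limited flight range, or the no-wait variants of [17], in which a drone may not return to the stop it left.
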